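# A Comparison Proof of the Optimal Strategy for Stabilizing Protein Folding Intermediates

Claude

*Autonomous unpublished manuscript*

## Abstract

A chemical stabilizer enriches the protein conformation to which it binds, but its cost and toxicity limit the dose. Wang, Peng, Jia and Hong studied this trade-off for two-state and three-state folding, in vitro and in vivo, with a non-degrading stabilizer added linearly at a bounded rate. They used Pontryagin's maximum principle to conclude that the optimal strategy is Bang-Bang. Here we give a short proof for all four models at once. It needs no adjoint system and no analysis of singular arcs, only the signs of three terms in one scalar equation. For a fixed finite terminal time, and for a free terminal time with a reachable target, optimal controls exist and each of them adds stabilizer at the maximal rate and then stops. For an infinite terminal time and finite doses, only the total dose matters, so a control of this form is optimal whenever an optimum exists. We also derive the long-time switching time in closed form and correct its threshold in vitro.

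## 1. Introduction

The function of a protein depends on its conformation. A small molecule that binds a single conformation shifts the population toward it, which is useful in structural studies of folding intermediates and in the treatment of misfolding diseases. Since such stabilizers can be expensive or toxic, one wants to know how much to add and when.

Questions of this kind are usually approached through Pontryagin's maximum principle. Optimal control has been applied, for example, to inhibitors of protein aggregation [2]. In cancer therapy, early dosing can be justified by showing that a switching function is monotone [3, Proposition 12.5].

Wang, Peng, Jia and Hong [1] took this route for the two-state and three-state folding models. They derive a state–adjoint boundary value problem for each model, and obtain a Bang-Bang control provided that the switching function has finitely many zeros [1, Appendix C.2]. For the in-vitro two-state model they sketch why there is only one switch, and remark that a comparison theorem for the adjoint equations would make the sketch more rigorous [1, Appendix C.3]. The other three models are left without a corresponding argument, and the free terminal time needs a further boundary value problem. We know of no other proof of their result.

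In this study we start from a numerical observation in [1, Section 3.2]: among five schedules with the same total dose, the earliest worked best. We prove that the earliest schedule beats every other schedule with the same dose. The Bang-Bang theorem then follows in a few lines.

Both ingredients have precedents. Comparing trajectories under ordered inputs is the method of monotone control systems [4], and passing to cumulative variables is the idea behind reaction coordinates [5]. Those coordinates do not directly settle the three-state model, where three reactions compete for the intermediate. We handle this with the classical fact that the return probability of a reversible Markov chain is a positive mixture of exponentials [6]. Franco, Kepka and Velázquez [7, Theorem 3.2] prove a closely related statement for chemical response functions. We prove everything we need from both sources.

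The Bang-Bang theorem for finite and free terminal times is proved in Appendices A and B. Appendix C treats the infinite terminal time and the switching time. Appendix D, on which neither theorem depends, recovers the adjoint description in [1] and the loss of the Bang-Bang form under square-root addition. We do not treat the preliminary aggregation model of [1, Section 4.3].

## 2. Methods

### 2.1. Kinetic models

We consider the two-state scheme $\mathrm U\rightleftharpoons\mathrm F$ and the three-state scheme $\mathrm U\rightleftharpoons\mathrm I\rightleftharpoons\mathrm F$. In each, the stabilizer binds the second conformation, with binding and unbinding constants $k^+$ and $k^-$. In vivo, $\mathrm U$ is also generated and degraded, with constants $k_g^+$ and $k_g^-$. In vitro, $k_g^\pm=0$. Otherwise all rate constants are positive. We write $K=k^+/k^-$, $K_{uf}=k_{uf}^+/k_{uf}^-$, and so on.

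Let $\mathbf c$ be the vector of unbound protein concentrations and $\mathbf e$ the second coordinate vector. Then $x=\mathbf e^{\top}\mathbf c$ is the free concentration of the binding conformation. Let $b$ and $s$ be the concentrations of complex and free stabilizer. With addition rate $u$, all four models of [1] read

$$
\dot{\mathbf c}=A\mathbf c+\mathbf g-\dot b\,\mathbf e,\qquad
\dot b=k^+xs-k^-b,\qquad
\dot s=u-\dot b. \tag{1}
$$

Here $\mathbf g$ has first entry $k_g^+$ and other entries zero, and $A$ is

$$
\begin{pmatrix}-k_{uf}^+-k_g^-&k_{uf}^-\\ k_{uf}^+&-k_{uf}^-\end{pmatrix}
\quad\text{or}\quad
\begin{pmatrix}-k_{ui}^+-k_g^-&k_{ui}^-&0\\ k_{ui}^+&-k_{ui}^--k_{if}^+&k_{if}^-\\ 0&k_{if}^+&-k_{if}^-\end{pmatrix}.
$$

As in [1], $[\mathrm U](0)=P>0$ and all other concentrations start at zero. A control is *admissible* if it is measurable and $0\le u\le u_{\max}$, where $u_{\max}>0$. The target population and the cumulative dose are

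$$
y=x+b,\qquad D(t)=\int_0^t u=b+s.
$$

Thus $y$ is the quantity called $[\mathrm{FSF}]$ or $[\mathrm{ISI}]$ in [1]. Subscripts indicate the control when needed.

Each loss term in (1) is proportional to the species being lost, so concentrations stay nonnegative. The total protein is at most $P+k_g^+t$ and $b+s=D$, so solutions exist for all time. Since $[\mathrm U]$ stays positive and feeds $x$, we have $x(t)>0$ for $t>0$. Finally, $b$ is continuously differentiable because $x$ and $s$ are continuous.

### 2.2. Optimal control problems

Fix positive weights $w$ (called $w_{Tol}$ in [1]) and $\sigma$, and a target $y_{tar}>0$. The three objectives to be minimized are

$$
\begin{aligned}
J_T[u]&=D(T)-w\,y(T), &&\text{with } 0<T<\infty \text{ fixed};\\
J_{free}[u,t_f]&=D(t_f)+\sigma t_f, &&\text{subject to } y(t_f)=y_{tar};\\
J_\infty[u]&=D(\infty)-w\lim_{t\to\infty}y(t), &&\text{subject to } D(\infty)<\infty.
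\end{aligned}
$$

For $\tau\ge0$, define the Bang-Bang control

$$
u_\tau(t)=\begin{cases}u_{\max},&0\le t<\tau,\\ 0,&t\ge\tau,\end{cases}
$$

and let $y_\tau$ be its target population. In particular, $y_0$ is the population without stabilizer. The trajectory under $u_\tau$ is a composition of two smooth flows, so $y_\tau(t)$ is continuous in $(\tau,t)$.

### 2.3. Response to the cumulative dose

The folding reactions are linear and can be eliminated. Write $(G*b)(t)=\int_0^tG(t-r)b(r)\,dr$.

**Lemma 1.** *In each model there is a continuous function $G>0$, with $\rho:=\int_0^\infty G\le1$, such that every admissible control satisfies*

$$
y=y_0+G*b. \tag{2}
$$

The positivity of $G$ gives the following comparison principle. Its hypothesis concerns the cumulative doses only, and the rates need not be ordered.

**Lemma 2.** *If $u,v$ are admissible and $D_v\ge D_u$ on $[0,T]$, then $y_v(T)\ge y_u(T)$. Equality holds only if $u=v$ almost everywhere on $[0,T]$.*

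Both lemmas are proved in Appendix A.

## 3. Results

### 3.1. Efficient strategy for a given total dose

Let $u$ be admissible on $[0,T]$, and set $\tau=D_u(T)/u_{\max}\le T$. Then $u_\tau$ delivers the same total dose, and

$$
D_{u_\tau}(t)=\min\{u_{\max}t,\,D_u(T)\}\ge D_u(t),\qquad 0\le t\le T.
$$

Lemma 2 therefore gives

$$
y_\tau(T)>y_u(T)\quad\text{unless } u=u_\tau \text{ almost everywhere on }[0,T]. \tag{3}
$$

### 3.2. Optimal strategy for stabilizing the target state

Inequality (3) leads directly to the main theorem (see Appendix B).

**Theorem 1.** *The following hold in each of the four models.*

*(a) Fixed finite terminal time. An optimal control exists. Every optimal control equals $u_\tau$ almost everywhere, for some $\tau\in[0,T]$.*

*(b) Free terminal time. If some admissible control reaches $y_{tar}$, then an optimal pair $(u,t_f)$ exists. In every optimal pair, $u=u_\tau$ almost everywhere on $[0,t_f]$, for some $\tau\in[0,t_f]$.*

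*(c) Infinite terminal time. Let $u$ be admissible with finite total dose $u_{\max}\tau$. Then $y_u(t)$ converges, $J_\infty[u_\tau]=J_\infty[u]$, and $y_\tau(t)\ge y_u(t)$ for all $t$. In particular, if $u$ is optimal, then so is $u_\tau$.*

In (c), all schedules with the same dose have the same cost, so one cannot require every optimum to be Bang-Bang.

### 3.3. Optimal switching time

Let $\tau_T$ denote any optimal switching time in Theorem 1(a). The approximate switching time in [1] is obtained by minimizing the steady-state cost $\Phi(\tau)=J_\infty[u_\tau]$ over $[0,T]$.

We use the following constants, where $\bar x$ is the steady-state value of $y_0$ and $EFI$ is the effective folding index of [1].

- In vitro, let $\widetilde K=K_{uf}$ for two states and $\widetilde K=K_{ui}/(1+K_{ui}K_{if})$ for three. Put
$$
\bar x=\frac{P\widetilde K}{1+\widetilde K},\qquad EFI=1+\widetilde K,\qquad \kappa=\frac{1+\widetilde K}{K\widetilde K}.
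$$
- In vivo, let $\bar x=K_gK_{uf}$ for two states and $\bar x=K_gK_{ui}$ for three. Put $EFI=1+1/(K\bar x)$.

In both settings, let $\psi=w/EFI$.

**Theorem 2.** *In vitro, $\Phi$ has the unique minimizer*

$$
\tau_\infty=\begin{cases}
0,&\psi\le1+\kappa/P,\\[4pt]
\dfrac1{u_{\max}}\left[P-\kappa+(\psi-2)\sqrt{\dfrac{\kappa P}{\psi-1}}\right],&\psi>1+\kappa/P.
\end{cases} \tag{4}
$$

*In vivo, $\Phi(\tau)=\Phi(0)+(1-\psi)u_{\max}\tau$. Set $\tau_\infty=0$ if $\psi<1$. Set $\tau_\infty=\infty$ if $\psi>1$, in which case no finite dose minimizes $\Phi$. If $\psi=1$, all finite doses tie.*

*Apart from this tie, $\min\{\tau_\infty,T\}$ is the unique minimizer of $\Phi$ on $[0,T]$, and the exact switching times satisfy $\tau_T\to\tau_\infty$ as $T\to\infty$.*

The proof is in Appendix C. It recovers the formulas of [1, Section 3.4], with two corrections.

First, the in-vitro threshold is $\psi>1+\kappa/P$, whereas [1] states $\psi>1$. Between these two values, the bracket in (4) is negative.

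Second, the in-vivo rule "switch at $T$" applies to $\Phi$ and need not approximate $\tau_T$. Indeed, $J_T[u_{\tau_T}]\le J_T[0]\le0$ gives

$$
u_{\max}\tau_T\le w\,y_{\tau_T}(T)\le w(P+k_g^+T). \tag{5}
$$

Hence $\limsup_{T\to\infty}\tau_T/T<1$ whenever $u_{\max}>wk_g^+$.

## 4. Discussion

### 4.1. The key adjoint state and nonlinear addition

The switch is described in [1] through the adjoint variable of the stabilizer. This description also follows from our argument. Write (1) as $\dot Z=f(Z)+u\mathbf e_s$, where $Z=(\mathbf c,b,s)$ and $\mathbf e_s$ is the coordinate vector of $s$. Along a trajectory, let

$$
\dot p=-f'(Z)^{\top}p,\qquad p(T)=w\nabla_Z\,y,
$$

and let $\tilde p$ be the $s$-component of $p$.

**Proposition 3.** *In each model, with $T$ finite, $\tilde p$ decreases strictly to $\tilde p(T)=0$ along every admissible trajectory. Consequently:*

*(a) Along an optimum of $J_T$, the switching time is $0$ if $\tilde p(0)\le1$. Otherwise it is the unique root of $\tilde p=1$.*

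*(b) If $u$ is replaced by $\sqrt u$ in (1), while the cost remains $\int_0^Tu-w\,y(T)$, then every optimal control satisfies $u=\min\{u_{\max},\tilde p^{\,2}/4\}$ almost everywhere and is not Bang-Bang.*

The proof is in Appendix D.

### 4.2. Further conformations and protein aggregation

The number of conformations plays no role in Appendix A. Theorem 1(a) and (b) therefore hold, with the same proof, for any connected first-order network of two or more conformations that satisfies detailed balance and has one binding conformation. Aggregation makes the folding network nonlinear, so (2) is unavailable and we make no claim about that case.

## 5. Conclusion

In the four folding models, the stabilizer raises the target population by a positively weighted integral of the past concentration of complex. That concentration in turn increases with the cumulative dose. A given dose is therefore best delivered as early as possible, and each of the three control problems reduces to choosing when to stop.

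## Appendix A. Response to the cumulative dose

### A.1. Proof of Lemma 1

The vector $\mathbf z=\mathbf c+b\mathbf e$ satisfies

$$
\dot{\mathbf z}=A\mathbf z+\mathbf g-b\,A\mathbf e,\qquad y=\mathbf e^{\top}\mathbf z.
$$

Since $b\equiv0$ when $u\equiv0$, variation of constants gives (2), with

$$
G=-\dot h,\qquad h(t)=\mathbf e^{\top}\exp(tA)\,\mathbf e.
$$

Let $\pi=(1,K_{uf})$ for two states and $\pi=(1,K_{ui},K_{ui}K_{if})$ for three. Then $A_{ij}\pi_j=A_{ji}\pi_i$, so $R^{-1}AR$ is symmetric for $R=\operatorname{diag}(\sqrt{\pi_i})$. Its eigenvalues $-\lambda_j$ are real. They are nonpositive by Gershgorin's theorem, because $A$ has nonnegative off-diagonal entries and nonpositive column sums.

Conjugation by $R$ leaves the diagonal entries of $\exp(tA)$ unchanged. The spectral theorem therefore gives

$$
h(t)=\sum_j a_je^{-\lambda_jt},\qquad G(t)=\sum_j a_j\lambda_je^{-\lambda_jt},\qquad a_j,\lambda_j\ge0.
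$$

Since $G(0)=-A_{22}>0$, the function $G$ is positive everywhere. Also $\rho=1-h(\infty)\le1$. ∎

### A.2. Proof of Lemma 2

Put $\beta=b_v-b_u$ and $\Delta=D_v-D_u\ge0$. By (2) and $b+s=D$,

$$
x_v-x_u=G*\beta-\beta,\qquad s_v-s_u=\Delta-\beta.
$$

Subtracting the two equations for $b$ gives

$$
\dot\beta=k^+s_v\,(G*\beta-\beta)+k^+x_u\,(\Delta-\beta)-k^-\beta,\qquad \beta(0)=0. \tag{A.1}
$$

Suppose the minimum of $\beta$ on $[0,T]$ is negative and is attained at $t$. Then $t>0$, so $\dot\beta(t)\le0$. On the other hand, Lemma 1 gives

$$
(G*\beta)(t)\ge\beta(t)\int_0^tG\ge\beta(t).
$$

At time $t$, the first two terms on the right of (A.1) are thus nonnegative and the third is positive. This is a contradiction. Hence $\beta\ge0$, and

$$
y_v(T)-y_u(T)=(G*\beta)(T)\ge0.
$$

If equality holds, then $\beta\equiv0$ on $[0,T]$, because $G>0$. Equation (A.1) becomes $x_u\Delta\equiv0$. Since $x_u>0$ on $(0,T]$, we get $\Delta\equiv0$, so $u=v$ almost everywhere. ∎

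## Appendix B. Proof of Theorem 1

**Fixed finite terminal time.** By (3), a control outside the family $\{u_\tau\}$ is strictly improved by the member with the same dose. Within the family, the cost $u_{\max}\tau-w\,y_\tau(T)$ is continuous on $[0,T]$ and attains its minimum.

**Free terminal time.** Let $(u,t_f)$ be feasible, with $u$ outside the family on $[0,t_f]$. By (3), the member with the same dose satisfies

$$
y_\tau(0)=0<y_{tar}<y_\tau(t_f).
$$

It reaches the target strictly before $t_f$, having used no more stabilizer, so its cost is strictly smaller.

It remains to minimize $u_{\max}\tau+\sigma t$ on the set

$$
\{(\tau,t):0\le\tau\le t,\ y_\tau(t)=y_{tar}\}.
$$

This set is nonempty and closed, and the cost has bounded sublevel sets on it. The minimum is therefore attained.

**Infinite terminal time.** We have $D_{u_\tau}\ge D_u$ at all times, so $y_\tau\ge y_u$ by Lemma 2. Appendix C.1 shows that $\lim y_u$ exists and depends only on the total dose. The two costs are therefore equal. ∎

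## Appendix C. Steady state and switching time

### C.1. Convergence to the steady state

We first find $\rho$ and $\lim y_0$. Recall that $A$ is diagonalizable with nonpositive eigenvalues.

In vitro, $\ker A$ is spanned by $\pi$, and $\exp(tA)$ preserves the sum of coordinates. Hence $h(\infty)=\pi_2/\sum_i\pi_i=\widetilde K/(1+\widetilde K)$ and $y_0\to P\,h(\infty)=\bar x$. In particular, $\rho=1/EFI$.

In vivo, summing the equations $A\mathbf c=0$ gives $c_1=0$, and the individual equations then give $\mathbf c=0$. Thus $\exp(tA)\to0$ and $\rho=1$. Without stabilizer, $\mathbf c$ tends to the equilibrium $K_g\pi$, so again $y_0\to\bar x$.

Now suppose $D(t)\to M<\infty$. If $M=0$, then $b\equiv0$ and we put $b_M=0$. If $M>0$, the polynomial

$$
q(\xi)=K\big(\bar x-(1-\rho)\xi\big)(M-\xi)-\xi
$$

has degree at most two, and $q(0)>0>q(M)$. It therefore has exactly one zero $b_M$ in $[0,M]$, where it changes from positive to negative.

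Let $\overline b=\limsup b$ and $\underline b=\liminf b$, both of which lie in $[0,M]$. There are times $t_n\to\infty$ with $b(t_n)\to\overline b$ and $\dot b(t_n)\to0$. This is the standard fluctuation lemma [8]: use local maxima if $\underline b<\overline b$, and the mean value theorem otherwise. Along these times, $b+s=D$ and (2) give

$$
s(t_n)\to M-\overline b\ge0,\qquad \limsup_n x(t_n)\le\bar x+\rho\overline b-\overline b.
$$

The equation for $\dot b$ now gives $q(\overline b)\ge0$, so $\overline b\le b_M$. The same argument for the lower limit gives $q(\underline b)\le0$, so $\underline b\ge b_M$. Therefore

$$
b(t)\to b_M,\qquad y(t)\to\bar x+\rho\,b_M. \tag{C.1}
$$

### C.2. Proof of Theorem 2

Put $M=u_{\max}\tau$. By (C.1), $\Phi=M-w\rho\,b_M-w\bar x$.

**In vivo.** The equation $q(b_M)=0$ gives $b_M=M/EFI$. Hence $\Phi=(1-\psi)M-w\bar x$.

**In vitro.** The same equation reads $(P-b_M)(M-b_M)=\kappa b_M$, that is,

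$$
M=b_M+\frac{\kappa b_M}{P-b_M}.
$$

This is an increasing bijection from $b_M\in[0,P)$ to $M\in[0,\infty)$. Using $b_M$ as the variable,

$$
\frac{d\Phi}{db_M}=1-\psi+\frac{\kappa P}{(P-b_M)^2}.
$$

This derivative increases strictly from $1-\psi+\kappa/P$ to $+\infty$. If $\psi\le1+\kappa/P$, then $\Phi$ is strictly increasing. Otherwise $\Phi$ decreases strictly until $b_M=P-r$, where $r=\sqrt{\kappa P/(\psi-1)}$, and increases strictly afterwards. At that point

$$
M=(P-r)(1+\kappa/r)=P-\kappa+(\psi-2)r,
$$

which is (4). In both settings, the monotonicity just found also identifies the minimizer on $[0,T]$.

**Convergence of the exact switching time.** By Lemma 2, $y_\tau(T)$ is nondecreasing in $\tau$. By (C.1), it converges as $T\to\infty$ to a continuous function of $\tau$. Monotone functions converging pointwise to a continuous limit converge uniformly on compact intervals. Thus $J_T[u_\tau]\to\Phi(\tau)$ uniformly for bounded $\tau$.

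If $\tau_\infty=\infty$, then $\Phi$ is strictly decreasing. For each $L$ and all large $T$, the switching time $L+1$ therefore beats every $\tau\le L$. Hence $\tau_T\to\infty$.

In the remaining cases $\Phi$ has a unique minimizer, so it suffices to show that $M=u_{\max}\tau_T$ stays bounded. In vitro this follows from (5).

In vivo with $\psi<1$, choose $\xi>\bar x$ such that $\theta=K\xi/(1+K\xi)$ satisfies $w\theta<1$. Choose $t_0>0$ such that $y_0\le\xi$ on $[t_0,\infty)$. For $T\ge t_0$, let $t$ maximize $b$ on $[0,T]$ along the optimal trajectory.

- If $t\le t_0$, then $b(t)\le u_{\max}t_0$.
- If $t>t_0$, then $\dot b(t)\ge0$, and (2) gives $x(t)\le y_0(t)\le\xi$. Hence $b(t)\le K\xi(M-b(t))$, that is, $b(t)\le\theta M$.

By (2) and (5), $M\le w(\xi+u_{\max}t_0+\theta M)$. Since $w\theta<1$, this bounds $M$ independently of $T$. ∎

## Appendix D. Proof of Proposition 3

The function $\tilde p$ is continuously differentiable, and $\tilde p(T)=0$ because $y$ does not involve $s$. Let $\delta Z$ solve the linearization of (1) with input $\delta u$ and zero initial value. Then $\frac{d}{dt}(p^{\top}\delta Z)=\tilde p\,\delta u$, so

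$$
w\,\delta y(T)=\int_0^T\tilde p\,\delta u. \tag{D.1}
$$

Take $\delta u=\dot\Delta$, where $\Delta\ge0$ is smooth, not identically zero, and compactly supported in $(0,T)$. Then $\beta=\delta b$ satisfies (A.1) with $s,x$ in place of $s_v,x_u$, and $\delta y=G*\beta$. The proof of Lemma 2 applies unchanged and gives $\delta y(T)>0$. Integrating (D.1) by parts yields

$$
\int_0^T\dot{\tilde p}\,\Delta<0
$$

for every such $\Delta$. Hence $\dot{\tilde p}\le0$, and $\dot{\tilde p}$ vanishes identically on no interval. So $\tilde p$ is strictly decreasing.

(a) At an optimum $u$, differentiate the cost in the direction of any admissible $v$. By (D.1), $\int_0^T(1-\tilde p)(v-u)\ge0$. Thus, almost everywhere, $u=u_{\max}$ where $\tilde p>1$ and $u=0$ where $\tilde p<1$. The strict monotonicity of $\tilde p$ gives the claim.

(b) Use $\nu=\sqrt u\in[0,\sqrt{u_{\max}}]$ as the input. The dynamics are again (1), and the cost is $\int_0^T\nu^2-w\,y(T)$. At an optimum, (D.1) gives $\int_0^T(2\nu-\tilde p)(v-\nu)\ge0$ for every measurable $v$ with values in $[0,\sqrt{u_{\max}}]$. Since $\tilde p\ge0$, it follows that $\nu=\min\{\sqrt{u_{\max}},\tilde p/2\}$ almost everywhere. As $\tilde p$ decreases strictly and continuously to zero, $0<u<u_{\max}$ almost everywhere on an interval just before $T$. ∎
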